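# Sharp Label Guarantees for Probability Flow Denoising by Combining Predictions across Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can restore a noisy input deterministically by following the probability flow ODE, and a consistency model is trained to do so in one step. The restored input has the clean distribution, but it has been unclear whether it keeps the original label. We answer this question for the exact flow and arbitrary data. We treat the noise level as a sensitive attribute, so that self-consistency becomes counterfactual fairness and the best self-consistent predictor is a mixture of Bayes predictions along the flow. By chaining such mixtures, we show that restoration from noise variance $T$ adds at most $O(\sqrt{\log(1/\delta)})$ times the Bayes error at variance $(1+\delta)T$ to the error of any classifier. For squared loss the factor is $O(\log(1/\delta))$. The constants are universal, and both orders are optimal as $\delta\to0$. In particular, the slack $\delta$ cannot be removed. For every $\eta>0$, there is a smooth distribution with Bayes error below $\eta$ on which the exact flow reverses the label with probability above $1-\eta$.

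## 1 Introduction

Diffusion models are widely used to restore inputs corrupted by Gaussian noise. In certified robustness, a noisy input is purified and passed to a classifier trained on clean data (Carlini et al., 2023; Xiao et al., 2023). In lossy compression, the receiver reconstructs an image from a noisy copy (Theis et al., 2022). In both settings, the reconstruction should look like clean data and carry the label of the original.

One way to achieve this is to sample from the posterior, which costs at most a factor of two over the Bayes risk (Cover and Hart, 1967; Blau and Michaeli, 2018). The deterministic alternative is the probability flow ODE (Song et al., 2021b). It underlies DDIM (Song et al., 2021a), and consistency models distill it into one network evaluation (Song et al., 2023). Li et al. (2024) use such models for purification. They point out that the flow is only guaranteed to match distributions, which does not ensure that an input keeps its meaning, and they address this by fine-tuning. The underlying question has remained open:

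*If a label can be predicted accurately from the noisy input, must the exact flow preserve it?*

We settle this question with an idea from counterfactual fairness. Zhou et al. (2024) show that, in an invertible causal model, the best fair predictor averages the Bayes predictions at an input and at its counterfactuals. The probability flow is such a model, with the noise level as the sensitive attribute. We bound the cost of averaging over an interval of noise levels, and then connect the clean prediction to the noisy one through a short chain of averages. Our contributions are the following.

1. We show that the cost of self-consistency on an interval of noise levels is at most the increase in Bayes risk across that interval (Theorem 3.4).
2. We bound the error of flow purification by the Bayes risk at a slightly larger noise level, with no smoothness, margin or dimension assumptions (Theorem 3.6).
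3. We prove that both bounds have the optimal order, and that the flow can almost always reverse an almost perfectly predictable label (Theorem 3.8).

## 2 Preliminaries

**Notation.** The clean input $X_0\in\mathbb R^d$ has law $\mu$ with $\mathbb E|X_0|<\infty$, and $Y$ is its label. The input at noise level $t$ is $X_t=X_0+B_t$, where $B$ is an independent Brownian motion. Its density is $p_t$. We write $|\cdot|$ for the Euclidean norm and $\|V\|=(\mathbb E|V|^2)^{1/2}$.

In regression, $Y$ is a square-integrable vector. In classification, $Y$ takes finitely many values, which we identify with basis vectors when needed. The Bayes predictor, Bayes risk and Bayes error are
$$w_t(x)=\mathbb E[Y\mid X_t=x],\qquad R(t)=\|Y-w_t(X_t)\|^2,\qquad \varepsilon(t)=\min_c\Pr(c(X_t)\ne Y).$$
Both $R$ and $\varepsilon$ are nondecreasing.

**Probability flow.** Let $G(x,s,t)$ be the value at time $t$ of the solution of
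$$\dot x_t=-\tfrac12\nabla\log p_t(x_t)\tag{1}$$
with $x_s=x$. The variance-preserving formulation differs only by a rescaling of space and time.

**Definition 2.1 (Purification).** The purified input is $\hat X_T=\lim_{t\downarrow0}G(X_T,T,t)$.

**Definition 2.2 (Self-consistency).** A predictor $\phi$ is self-consistent if $\phi(G(x,s,t),t)=\phi(x,s)$ for all $x$ and all $s,t>0$.

**Counterfactual fairness.** A predictor is counterfactually fair if intervening on a sensitive attribute $A$ does not change its output (Kusner et al., 2017). Zhou et al. (2024) assume that the exogenous variable $U$ is independent of $A$, and that the features are an invertible function of $U$ given $A$. The fair predictors are then the functions of $U$.

## 3 Label Preservation via Output Combination

### 3.1 Problem Setup

We first check that the flow satisfies these two assumptions. All proofs are in Appendix A.

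**Lemma 3.1.**

1. For $s,t>0$, the map $G(\cdot,s,t)$ is a diffeomorphism carrying $p_s$ to $p_t$.
2. The limit $\hat X_T$ exists almost surely, has law $\mu$, and satisfies $\|\hat X_T-X_T\|\le\sqrt{dT}$.
3. Let $A>0$ be a random noise level independent of $(X_0,Y,B)$. Then $U=G(X_A,A,1)$ has density $p_1$ and is independent of $A$, and $X_A=G(U,1,A)$.

Thus $G(x,a,t)$ is the counterfactual of $x$ had its noise level been $t$, and self-consistency is counterfactual fairness. Define
$$U_t=G(U,1,t),\qquad U_0=\lim_{t\downarrow0}U_t,\qquad W_t=w_t(U_t).$$
The processes $(U_t)$ and $(X_t)$ have the same marginals but different joint laws. The pair $(U_T,U_0)$ has the law of $(X_T,\hat X_T)$. Our task is therefore to compare $W_T$, the best prediction from the noisy input, with $W_0$, the clean Bayes prediction at the purified input.

### 3.2 Optimal Self-Consistent Prediction and Inherent Trade-off

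The next statement transfers the result of Zhou et al. (2024) to our setting.

**Theorem 3.2.** Let $A\sim\nu$. Among self-consistent predictors, $\mathbb E|\phi(X_A,A)-Y|^2$ is minimized by
$$\phi_\nu(x,a)=\int w_t(G(x,a,t))\,\nu(dt).$$
With $M_\nu=\int W_t\,\nu(dt)$, its excess risk over the Bayes risk $\int R\,d\nu$ is
$$\int\|W_t-M_\nu\|^2\,\nu(dt)=\frac12\iint\|W_s-W_t\|^2\,\nu(ds)\,\nu(dt).$$

In a general causal model, this excess risk can be large even when the Bayes risk is zero. The heat equation ties the two quantities together. Put $e(t)=\mathbb E|\nabla w_t(X_t)|^2$, using the Frobenius norm.

**Lemma 3.3.** Let $Y$ be bounded. Then $R(t)-R(s)=\int_s^te(r)\,dr$ for $0<s<t$. Moreover, for $0\le s<t$,
$$\|W_s-W_t\|\le\sqrt{R(t)-R(s)}+\sqrt{(t-s)\,e(t)}.\tag{2}$$

The rate $e(t)$ can be very large at a single noise level. Mixing predictions replaces it by its integral.

**Theorem 3.4.** If $\nu$ is uniform on $[a,b]$ with $0\le a<b$, then the excess risk of $\phi_\nu$ is at most $R(b)-R(a)$.

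### 3.3 Guarantees for an Arbitrary Pretrained Predictor

Fix $T,\delta>0$ and set
$$T'=(1+\delta)T,\qquad n=2+\lceil\log_2(1+1/\delta)\rceil,\qquad \rho=R(T')-R(0).$$
A single mixture over $[T,T']$ would give a bound of order $\rho/\delta$. We use mixtures over geometrically shrinking intervals instead. Let $a_j=(1-2^{-j})T'$ and $I_j=[a_{j-1},a_j]$, and define
$$M_0=W_0,\qquad M_j=\frac1{|I_j|}\int_{I_j}W_t\,dt\quad(1\le j<n),\qquad M_n=W_T.$$

**Lemma 3.5.** $\sum_{j=1}^n\|M_j-M_{j-1}\|^2\le18\rho$.

This gives our main guarantee. For a regressor $h\in L^2(\mu)$, write
$$\mathcal E_0(h)=\|h(X_0)-Y\|^2-R(0),\qquad \mathcal E_T(h)=\|h(\hat X_T)-Y\|^2-R(0).$$

**Theorem 3.6.** For every data distribution and every regressor $h\in L^2(\mu)$,
$$\sqrt{\mathcal E_T(h)}\le\sqrt{\mathcal E_0(h)}+\sqrt{19\,n\,\big(R(T')-R(0)\big)}.\tag{3}$$
For every data distribution and every classifier $c$,
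$$\Pr(c(\hat X_T)\ne Y)\le\Pr(c(X_0)\ne Y)+100\sqrt n\;\varepsilon(T').\tag{4}$$

The better factor in (4) comes from Theorem 3.4. Each mixture in the chain has small risk, so it is rarely undecided between classes. A label can change through small steps only where the mixtures are undecided.

Taking $\delta=1$ shows that purification is within a universal constant of the best prediction at twice the noise variance. For classification, we can also compare at the same noise level, at a small cost in dimension.

**Corollary 3.7.** There is a universal constant $C$ such that, whenever $\varepsilon(T)>0$,
$$\Pr(c(\hat X_T)\ne Y)\le\Pr(c(X_0)\ne Y)+C\,\varepsilon(T)\sqrt{\log(2d)+\log\log(3/\varepsilon(T))}.$$

### 3.4 Optimality of the Guarantees

**Theorem 3.8.** Let $T>0$, and suppose that $\ell=\log(1+1/(2\delta))\ge250$. There are a dimension $d$, a law $\mu$ on $\mathbb R^d$ with a smooth positive density and Gaussian tails, and a smooth function $L$ with the following properties.

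1. For the binary label $Y=\operatorname{sign}L(X_0)$,
$$\varepsilon(T')\le\frac7{\sqrt\ell},\qquad\Pr\big(\operatorname{sign}L(\hat X_T)\ne Y\big)\ge1-\frac7{\sqrt\ell}.$$
2. For the real label $Y=\sin L(X_0)$,
$$R(0)=0,\qquad R(T')\le\frac{150}\ell,\qquad\|\sin L(\hat X_T)-Y\|^2\ge1.$$

Since $n=\Theta(\ell)$, the factors $n$ and $\sqrt n$ in Theorem 3.6 are optimal up to constants. Letting $\delta\to0$ shows that no dimension-free bound in terms of $\varepsilon(T)$ alone can tend to zero with $\varepsilon(T)$. On the same data, posterior sampling keeps the label with probability at least $1-14/\sqrt\ell$.

Changing the classifier does not help. Because $\hat X_T\sim\mu$, part 1 implies that the clean and purified errors of any classifier sum to at least $1-7/\sqrt\ell$.

## 4 Related Works

**Diffusion Purification.** Randomized smoothing (Cohen et al., 2019) has been combined with posterior means (Carlini et al., 2023) and posterior samples (Xiao et al., 2023). For the flow, Li et al. (2024) analyze a two-point distribution and bound the probability of a large displacement in terms of the mean displacement. Lei et al. (2025) train representations to agree along flow trajectories. Wang (2026) studies label flips caused by few-step decoding near sharp decision boundaries. We know of no earlier comparison between the label error of the exact flow and the Bayes error for general data.

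**Distortion under Perfect Realism.** Freirich et al. (2021) characterize the estimator of least squared error among those with the clean distribution, and Ohayon et al. (2024) approximate it by a separately trained flow. For smooth densities, Theis et al. (2022) show that the probability flow halves the squared error of posterior sampling as the noise vanishes. They also show that it is optimal for independent components. These results concern Euclidean error in the input. Theorem 3.6 covers every label and every square-integrable feature map, and Theorem 3.8 shows that for these the flow can be arbitrarily worse than posterior sampling.

**Origins of the Techniques.** The mixture and its excess-risk formula are due to Zhou et al. (2024). Averages of velocities along trajectories also appear in Geng et al. (2025). Up to rescaling, the flow is the heat-flow transport of Kim and Milman (2012), which in general is not an optimal transport (Lavenant and Santambrogio, 2022). Our counterexample draws on two further ideas. Tanana (2021) uses noncommuting matrices in an anisotropic Gaussian model to separate heat-flow transport from optimal transport. It is also classical that many nearby projections can rotate a vector with little loss of length, which Komisarski (2017) exploits for conditional expectations. We produce such a rotation with isotropic noise, at the fastest rate that Theorem 3.6 allows.

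## 5 A Synthetic Example

We now describe the distribution behind Theorem 3.8. Suppose first that a centered Gaussian vector in the plane receives anisotropic noise, so that its covariance at time $t$ is $\Sigma(t)$. Its probability flow is the linear map $F(t)$ given by
$$F'=\tfrac12\Sigma'\Sigma^{-1}F,\qquad F(0)=I.\tag{5}$$
Call a matrix path an *exponential sum* if it has the form $\sum_{j=1}^me^{\lambda_jt}v_jv_j^\top$ with $\lambda_j>0$ and $v_j\in\mathbb R^2$.

**A rotating flow.** For $0<\theta\le\frac12$, $\alpha=\theta^2$ and $0\le t<1$, let
$$H(t)=\begin{pmatrix}(1-t)^{-\alpha}&0\\0&(1-t)^{-1}\end{pmatrix}\begin{pmatrix}1&-\theta\\0&1\end{pmatrix},\qquad\Sigma(t)=H(t)H(t)^\top.$$

**Proposition 5.1.** The matrix $H(t)^{-1}F(t)H(0)$ is the rotation by the angle $\frac12\theta(1-\alpha)\log\frac1{1-t}$. For each $T'<1$, the path $\Sigma$ is a limit in $C^1[0,T']$ of exponential sums.

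The first whitened coordinate has correlation $(1-t)^{\theta^2}$ with its clean value. In logarithmic time, information about it is lost at rate $\theta^2$, while the flow rotates it at rate about $\theta/2$. For small $\theta$, a half turn is completed before much information is lost.

**Realization with isotropic noise.** The next result reproduces this behavior in nonlinear features of an ordinary diffusion.

**Proposition 5.2.** Let $0<T<T'$, and let $\Sigma$ be a positive definite limit in $C^1[0,T']$ of exponential sums. There are laws $\mu_k$ on $\mathbb R^{d_k}$, with smooth positive densities and Gaussian tails, and smooth maps $Z_k:\mathbb R^{d_k}\times[0,T']\to\mathbb R^2$, such that under $\mu_k$:

- **(R1)** For $t\in\{T,T'\}$, the pair $(Z_k(X_0,0),Z_k(X_t,t))$ converges in law to a centered Gaussian pair with covariances $\Sigma(0)$ and $\Sigma(t)$ and cross-covariance $\Sigma(0)$.
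- **(R2)** $Z_k(\hat X_T,0)-F(T)^{-1}Z_k(X_T,T)\to0$ in probability.

The features are normalized sums of cosines. Under isotropic noise, cosines of different frequencies decay at different rates, and this supplies the anisotropy.

## 6 Conclusion and Discussion

**Conclusion.** The exact probability flow preserves any label that stays predictable under somewhat more noise. It can reverse a label that is about to become unpredictable. We determined the worst-case trade-off up to constants, for both classification and regression. Two limitations remain.

**Dependence on dimension.** Our counterexample is obtained through limits. It needs a very small $\delta$ and comes with no useful bound on $d$. Corollary 3.7 shows that near-certain reversal with Bayes error $\varepsilon$ requires $\log d=\Omega(\varepsilon^{-2})$ as $\varepsilon\to0$. We do not know the optimal dependence on $d$ when $\delta=0$.

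**Access to the exact flow.** For a learned purifier, (4) holds after adding the probability that $c$ gives different labels to the learned and exact outputs. We do not bound that probability.

## References

- Y. Blau and T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.
- N. Carlini et al. (Certified!!) Adversarial robustness for free! *ICLR*, 2023.
- J. Cohen, E. Rosenfeld and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.
- D. Freirich, T. Michaeli and R. Meir. A theory of the distortion-perception tradeoff in Wasserstein space. *NeurIPS*, 2021.
- Z. Geng et al. Mean flows for one-step generative modeling. 2025.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
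- A. Komisarski. Compositions of conditional expectations, Amemiya–Andô conjecture and paradoxes of thermodynamics. *J. Funct. Anal.*, 2017.
- M. Kusner, J. Loftus, C. Russell and R. Silva. Counterfactual fairness. *NeurIPS*, 2017.
- H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.
- J. Lei et al. Robust representation consistency model via contrastive denoising. *ICLR*, 2025.
- Y. Li et al. Consistency purification: Effective and efficient diffusion purification towards certified robustness. arXiv:2407.00623, 2024.
- G. Ohayon, T. Michaeli and M. Elad. Posterior-mean rectified flow. arXiv:2410.00418, 2024.
- J. Song, C. Meng and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021a.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021b.
- Y. Song, P. Dhariwal, M. Chen and I. Sutskever. Consistency models. *ICML*, 2023.
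- A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.*, 2021.
- L. Theis, T. Salimans, M. Hoffman and F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
- Z. Wang. Why do few-step text latents fail when image latents work? arXiv:2606.30705, 2026.
- C. Xiao et al. DensePure: Understanding diffusion models for adversarial robustness. *ICLR*, 2023.
- Z. Zhou, T. Liu, R. Bai, J. Gao, M. Kocaoglu and D. Inouye. Counterfactual fairness by combining factual and counterfactual predictions. *NeurIPS*, 2024.

## A Proofs

### A.1 Proof of Lemma 3.1

Differentiating the Gaussian convolution gives, for $0\le s<t$,
$$\nabla\log p_t(x)=-\frac{\mathbb E[X_t-X_s\mid X_t=x]}{t-s}.\tag{6}$$
The posterior given $X_t=x$ reweights $\mu$ by a decreasing function of $|x-X_0|$, which cannot increase the mean of $|x-X_0|$. Hence $|\nabla\log p_t(x)|\le(|x|+\mathbb E|X_0|)/t$. The field in (1) is smooth with linear growth, so it generates diffeomorphisms between positive times. Its continuity equation is the heat equation $\partial_tp=\frac12\Delta p$. By Liouville's formula, $p_t(G(x,s,t))\det\nabla_xG(x,s,t)$ is therefore constant in $t$. This proves part 1. Part 3 follows by conditioning on $A$.

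By (6) and Jensen's inequality, $\|\nabla\log p_t(X_t)\|\le\sqrt{d/t}$. The length of the trajectory on $(0,T]$ thus has $L^2$ norm at most $\int_0^T\frac12\sqrt{d/t}\,dt=\sqrt{dT}$. So the limit exists almost surely, and its law is the weak limit $\mu$ of $p_t$. ∎

### A.2 Proof of Theorem 3.2

A self-consistent predictor satisfies $\phi(X_A,A)=f(U)$ with $f=\phi(\cdot,1)$, and every $f$ arises in this way. By orthogonality of conditional expectation and the independence of $U$ and $A$, its risk is
$$\int R\,d\nu+\int\|W_t-f(U)\|^2\,\nu(dt).$$
For each value of $U$, the second term is minimized by the mean $M_\nu$. The two expressions for the excess risk are the usual two formulas for a variance. ∎

### A.3 Proof of Lemma 3.3

*The identity.* Both $p_t$ and $w_tp_t$ solve the heat equation. Direct differentiation gives
$$(\partial_t-\tfrac12\Delta)\big(|w_t|^2p_t\big)=-|\nabla w_t|^2p_t.$$
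Multiply by $\chi(x/b)$, where $\chi$ is a smooth, compactly supported, radially nonincreasing cutoff equal to one near zero. Integrate over $\mathbb R^d\times[s,t]$. After integration by parts, the Laplacian term is $O(b^{-2})$. Let $b\to\infty$ and use $R(t)=\|Y\|^2-\int|w_t|^2p_t$.

*The inequality.* Assume $e(t)<\infty$. Put $\tau=t-s$ and $g=w_t$, and let
$$f_r(x)=\mathbb E\,g(x+B_{t-r}),\qquad s\le r\le t.$$
The triangle inequality gives
$$\|W_s-W_t\|\le\|w_s(U_s)-f_s(U_s)\|+\|f_s(U_s)-g(U_t)\|.\tag{7}$$
In the first term we may replace $U_s$ by $X_s$. Since $f_s(X_s)=\mathbb E[w_t(X_t)\mid X_s]$, this term is at most
$$\|w_s(X_s)-w_t(X_t)\|=\sqrt{R(t)-R(s)}.$$
The equality uses $w_t(X_t)=\mathbb E[w_s(X_s)\mid X_t]$.

For the second term, differentiate along the flow:
$$\frac d{dr}f_r(U_r)=-\tfrac12\big(\Delta f_r+\nabla\log p_r\cdot\nabla f_r\big)(U_r).$$
Its norm is unchanged if $U_r$ is replaced by $X_r$. Let $\zeta=(X_r-X_s)/\sqrt{r-s}$, a standard Gaussian vector independent of $X_s$. By (6) and Jensen's inequality,
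$$\Big\|\frac d{dr}f_r(U_r)\Big\|\le\frac12\Big\|\Delta f_r(X_r)-\frac{\zeta\cdot\nabla f_r(X_r)}{\sqrt{r-s}}\Big\|.\tag{8}$$

For fixed $x$, expand $g(x+\sqrt\tau z)=\sum_{k\ge0}g_{x,k}(z)$ into its Hermite components of degree $k$. Set $c_k=\mathbb E|g_{X_s,k}(\zeta)|^2$. The Hermite formula for the Gaussian Dirichlet energy gives
$$\sum_kk\,c_k=\tau e(t).$$
With $u=(r-s)/\tau$, Mehler's formula gives
$$f_r(x+\sqrt{r-s}\,z)=\sum_ku^{k/2}g_{x,k}(z).$$
The operator $\Delta_z-z\cdot\nabla_z$ multiplies the component of degree $k$ by $-k$. Hence the right side of (8) equals
$$\frac1{2(r-s)}\Big(\sum_{k\ge1}k^2c_ku^k\Big)^{1/2}.$$
Since $g$ is bounded and continuous, $r\mapsto f_r(U_r)$ is continuous on $[s,t]$, including when $s=0$. Minkowski's inequality and Cauchy–Schwarz now give
$$\begin{aligned}\|f_s(U_s)-g(U_t)\|^2&\le\frac14\Big(\int_0^1\Big(\sum_{k\ge1}k^2c_ku^k\Big)^{1/2}\frac{du}u\Big)^2\\&\le\frac14\int_0^1u^{-1/2}\,du\int_0^1\sum_{k\ge1}k^2c_ku^{k-3/2}\,du\\&=\sum_{k\ge1}\frac{k^2c_k}{2k-1}\le\tau e(t).\end{aligned}$$
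Substituting into (7) proves (2). ∎

### A.4 Proof of Theorem 3.4

The map $Y\mapsto W_t$ is a linear contraction in $L^2$ for every $t$. By truncation, we may therefore assume that $Y$ is bounded, here and in A.5.

Write $x=(r-a)/(b-a)$. By Theorem 3.2, Lemma 3.3 and Fubini's theorem, the excess risk is at most
$$\frac2{(b-a)^2}\iint_{a<s<t<b}\Big[\int_s^te(r)\,dr+(t-s)e(t)\Big]ds\,dt=\int_a^be(r)\big[2x(1-x)+x^2\big]\,dr.$$
The last bracket equals $1-(1-x)^2\le1$. Also $\int_a^be\le R(b)-R(a)$, which holds for $a=0$ as well because $R$ is nondecreasing. ∎

### A.5 Proof of Lemma 3.5

Let $\rho_j=R(a_j)-R(a_{j-1})$ for $j\ge1$, so that $\sum_j\rho_j\le\rho$. Set $I_0=\{0\}$ and $\rho_0=0$. If $s\in I_{j-1}$ and $t\in I_j$, then $t-s\le3|I_j|$. For $1\le j<n$ and $s\in I_{j-1}$, Jensen's inequality and (2) give
$$\|W_s-M_j\|^2\le\frac1{|I_j|}\int_{I_j}\|W_s-W_t\|^2dt\le2(\rho_{j-1}+\rho_j)+6\int_{I_j}e\le2\rho_{j-1}+8\rho_j.\tag{9}$$
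Averaging over $s\in I_{j-1}$ gives the same bound for $\|M_{j-1}-M_j\|^2$. These $n-1$ terms sum to at most $10\rho$.

The definition of $n$ gives $T\in I_{n-2}$. Applying (9) with $s=T$ and $j=n-1$ bounds the last term by $8\rho$. ∎

### A.6 Proof of Theorem 3.6

*Regression.* Lemma 3.5 and Cauchy–Schwarz give $\|W_0-W_T\|^2\le18n\rho$. Since $\hat X_T$ is a function of $X_T$,
$$\|w_0(\hat X_T)-w_0(X_0)\|^2=\|W_0-W_T\|^2+R(T)-R(0)\le19n\rho.$$
Orthogonality gives $\mathcal E_T(h)=\|h(\hat X_T)-w_0(X_0)\|^2$. Because $\hat X_T\sim\mu$, we also have $\mathcal E_0(h)=\|h(\hat X_T)-w_0(\hat X_T)\|^2$. The triangle inequality proves (3).

*Classification with deterministic labels.* Let $Y=c^*(X_0)$, encoded as a basis vector. Then $R(0)=0$ and $R(t)=\mathbb E(1-|W_t|^2)$. A probability vector $w$ satisfies $1-|w|^2\le2(1-\max_iw_i)$, so $\rho\le2\varepsilon(T')$.

Each $M_j$ is a probability vector. For $1\le j<n$, Theorem 3.4 gives
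$$\mathbb E(1-|M_j|^2)=\frac1{|I_j|}\int_{I_j}\big(R(t)+\|W_t-M_j\|^2\big)dt\le2\rho.$$
The same bound is immediate for $j=0$ and $j=n$.

Let $f_j=\langle W_0,M_j\rangle\in[0,1]$. This is the weight that $M_j$ gives to the class of $U_0$. Then $f_0=1$, and conditioning on $X_T$ shows that
$$\Pr(c^*(\hat X_T)\ne Y)=\mathbb E(1-f_n).$$
Since $2f_j(1-f_j)\le1-|M_j|^2$ and $f_j(1-f_j)\le\frac14$,
$$\mathbb E[f_j(1-f_j)]\le\rho,\qquad\|f_j(1-f_j)\|\le\tfrac12\sqrt\rho.\tag{10}$$
Let $\psi(f)=3f^2-2f^3$. For $f,g\in[0,1]$, we have $|\psi(f)-f|\le f(1-f)$ and
$$\psi(f)-\psi(g)=(f-g)\big[3f(1-f)+3g(1-g)+(f-g)^2\big].$$
Put $d_j=\|M_j-M_{j-1}\|$, so that $\|f_j-f_{j-1}\|\le d_j$. Cauchy–Schwarz and (10) give
$$\mathbb E|\psi(f_j)-\psi(f_{j-1})|\le3\sqrt\rho\,d_j+d_j^2.$$
Sum over $j$, and use $\psi(f_0)=1$, Lemma 3.5 and $n\ge3$:
$$\mathbb E(1-f_n)\le\rho+3\sqrt{18n}\,\rho+18\rho\le24\sqrt n\,\rho\le48\sqrt n\,\varepsilon(T').\tag{11}$$

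*General labels.* Let $c^*$ be the Bayes classifier at level zero. The Bayes error for predicting $c^*(X_0)$ from $X_{T'}$ is at most $\varepsilon(T')+\varepsilon(0)\le2\varepsilon(T')$. So (11) gives
$$\Pr(c^*(\hat X_T)\ne c^*(X_0))\le96\sqrt n\,\varepsilon(T').$$
Since $\hat X_T\sim\mu$,
$$\Pr(c(\hat X_T)\ne c^*(\hat X_T))\le\Pr(c(X_0)\ne Y)+\varepsilon(0).$$
Adding these two bounds and $\Pr(c^*(X_0)\ne Y)=\varepsilon(0)$ proves (4). ∎

### A.7 Proof of Corollary 3.7

Write $\varepsilon=\varepsilon(T)$, and take $q=2+\log(1/\varepsilon)$, $\delta=1/(2q\sqrt d)$ and $x=\delta/(1+\delta)$. Under $\mathcal N(0,TI)$, the likelihood ratio of $\mathcal N(0,T'I)$ has $q$-th moment
$$(1-x)^{dq/2}(1-qx)^{-d/2}\le e^{dq^2x^2/2}\le e^{1/8}.$$
Here we used $y\le-\log(1-y)\le y+y^2$ on $[0,\frac12]$. Apply the Bayes classifier for level $T$ to $X_{T'}$. Hölder's inequality gives
$$\varepsilon(T')\le e^{1/16}\varepsilon^{1-1/q}\le3\varepsilon.$$
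Now use (4), with $n=O(\log(2d)+\log\log(3/\varepsilon))$. ∎

### A.8 Proof of Theorem 3.8

We use Propositions 5.1 and 5.2, which are proved below. Rescaling space rescales all noise levels by a common factor, so we may assume $T=1/(1+2\delta)$. Then $1-T=e^{-\ell}$ and $1-T'=e^{-\ell}/2$.

Choose $\theta\in(0,\frac12]$ with $\theta(1-\theta^2)\ell=2\pi$. Then $\theta\le8\pi/(3\ell)$, and for $t\le T'$,
$$1-(1-t)^\alpha\le\theta^2(\ell+\log2)\le74/\ell.\tag{12}$$
Proposition 5.1 gives $H(T)^{-1}F(T)H(0)=-I$.

Take $\mu_k$ and $Z_k$ from Proposition 5.2. Let $L_t(x)$ be the first coordinate of $H(t)^{-1}Z_k(x,t)$, and put $L=L_0$. By (R2),
$$L(\hat X_T)+L_T(X_T)\to0\quad\text{in probability}.\tag{13}$$
By (R1), for $t\in\{T,T'\}$ the pair $(L(X_0),L_t(X_t))$ converges in law to a jointly Gaussian pair $(g,g_t)$ of standard normals. Their correlation is
$$\big(H(t)^{-1}\Sigma(0)H(0)^{-\top}\big)_{11}=\big(H(t)^{-1}H(0)\big)_{11}=(1-t)^\alpha.$$

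Such a pair with correlation $r$ has different signs with probability $\arccos(r)/\pi\le\sqrt{(1-r)/2}$. By (12), this is at most $\sqrt{37/\ell}<7/\sqrt\ell$. For large $k$, the classifier $\operatorname{sign}L_{T'}$ therefore gives the bound on $\varepsilon(T')$. The same estimate at $t=T$, together with (13), gives the probability of reversal.

For part 2, (12) gives $\mathbb E(\sin g-\sin g_t)^2\le\mathbb E(g-g_t)^2\le148/\ell$. The predictor $\sin L_{T'}$ thus shows that $R(T')\le150/\ell$ for large $k$. By (13), the risk after purification converges to
$$\mathbb E(\sin g+\sin g_T)^2=4\,\mathbb E\sin^2g-\mathbb E(\sin g-\sin g_T)^2\ge2(1-e^{-2})-148/\ell>1.$$
Any sufficiently large $k$ proves both parts. ∎

### A.9 Proof of Proposition 5.1

Direct computation gives
$$H^{-1}H'=\frac C{1-t},\qquad C=\begin{pmatrix}\alpha&\theta(1-\alpha)\\0&1\end{pmatrix},\qquad H^{-1}\Sigma'H^{-\top}=\frac{C+C^\top}{1-t}.$$
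By (5), the matrix $O(t)=H(t)^{-1}F(t)H(0)$ satisfies
$$O'=\frac{C^\top-C}{2(1-t)}\,O,\qquad O(0)=I.$$
Its solution is the stated rotation.

The entries of $\Sigma$ are
$$\Sigma_{11}=(1+\theta^2)(1-t)^{-2\alpha},\qquad\Sigma_{12}=-\theta(1-t)^{-1-\alpha},\qquad\Sigma_{22}=(1-t)^{-2}.$$
The Gamma integral gives
$$\Sigma(t)=\int_0^\infty e^{\lambda t}e^{-\lambda}\begin{pmatrix}\dfrac{(1+\theta^2)\lambda^{2\alpha-1}}{\Gamma(2\alpha)}&-\dfrac{\theta\lambda^\alpha}{\Gamma(1+\alpha)}\\[2ex]-\dfrac{\theta\lambda^\alpha}{\Gamma(1+\alpha)}&\lambda\end{pmatrix}d\lambda.$$
Since $0.88\le\Gamma\le1$ on $[1,2]$,
$$\frac1{\Gamma(2\alpha)}=\frac{2\theta^2}{\Gamma(1+2\alpha)}\ge2\theta^2>\frac{\theta^2}{\Gamma(1+\alpha)^2}.$$
The integrand is therefore positive definite. The integral and its derivative in $t$ converge uniformly on $[0,T']$. Restrict $\lambda$ to a large compact subinterval of $(0,\infty)$, take Riemann sums, and split each matrix into two rank-one terms. ∎

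### A.10 Proof of Proposition 5.2

Both modes of convergence are metrizable. The matrix $F(T)$ and the covariances in (R1) depend continuously on $\Sigma$ in $C^1$. By a diagonal argument, it suffices to treat a positive definite exponential sum, and we may take the limits below one after another. Write
$$\Sigma(t)=VD_tV^\top,\qquad V=(v_1,\dots,v_m),\qquad D_t=\operatorname{diag}(e^{\lambda_jt}).$$

**Step 1: a model on a torus.** Fix $\beta>0$ and a large integer $N$. Let $\Pi$ be the orthogonal projection onto $\ker V$, and put $K_t=\beta\Pi+D_t$. Draw $\xi\sim\mathcal N(0,\beta\Pi)$ conditioned on $|\xi|\le N^{1/12}$. In particular, $V\xi=0$.

The input has coordinates $x_{ji}$ for $j\le m$ and $i\le N$. Coordinate $x_{ji}$ is taken modulo $2\pi/\omega_j$, where $\omega_j=\sqrt{\lambda_j}$. Given $\xi$, the density at time $t$ relative to the uniform law is
$$\tilde p_t(x\mid\xi)=\prod_{j,i}\big(1+\eta_j\cos\omega_jx_{ji}\big),\qquad\eta_j=\sqrt{2/N}\,e^{-\lambda_jt/2}\xi_j.$$
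This solves the heat equation. It is positive for large $N$, because $|\eta_j|\le\sqrt2N^{-5/12}$. Let $\tilde p_t$ be its average over $\xi$. Define
$$S_j(x,t)=\sqrt{\frac2N}\,e^{\lambda_jt/2}\sum_i\cos\omega_jx_{ji},\qquad Q_j(x)=\frac2N\sum_i\cos^2\omega_jx_{ji},\qquad Z=VS.$$
Given $\xi$, the variables $S_j(X_t,t)$ are independent, with means $\xi_j$ and variances at most $e^{\lambda_jt}$. Each $Q_j(X_t)$ has conditional mean $1$ and variance at most $1/N$. Rotational symmetry within $\ker V$ gives $\mathbb E\xi\xi^\top\preceq\beta\Pi$, so
$$\mathbb E\,SS^\top\preceq K_t.\tag{14}$$

**Step 2: the joint law.** Given $\xi$, the pairs $(\cos\omega_jX_{0,ji},\cos\omega_jX_{t,ji})$ are independent and bounded, and identically distributed in $i$. Uniformly in $\xi$, their variances tend to $\frac12$ and their covariance tends to $\frac12e^{-\lambda_jt/2}$. By the central limit theorem, $(S(X_0,0)-\xi,\,S(X_t,t)-\xi)$ converges to a centered Gaussian pair with covariances $I$ and $D_t$ and cross-covariance $I$. Applying $V$ proves (R1) as $N\to\infty$, for each $\beta$.

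**Step 3: the posterior mean.** We use a local asymptotic normality expansion. Uniformly over $|\xi'|\le N^{1/12}$, Taylor's formula gives
$$\log\tilde p_t(x\mid\xi')=\sum_je^{-\lambda_jt}\big(\xi_j'S_j-\tfrac12\xi_j'^{\,2}Q_j\big)+O(N^{-1/4}).$$
At $x=X_t$, replacing each $Q_j$ by $1$ changes this by $O_P(N^{-1/3})$, again uniformly in $\xi'$. The posterior density of $\xi$ is thus within a factor $1+O_P(N^{-1/4})$ of the posterior in the model $S\sim\mathcal N(\xi,D_t)$ with the same prior. The two posterior means differ by $O_P(N^{1/12-1/4})$.

By (14), $S$ is bounded in probability. Removing the truncation of the prior therefore changes the latter mean by $o_P(1)$. The Gaussian posterior mean is $\beta\Pi K_t^{-1}S$, so
$$\mathbb E[\xi\mid X_t]=S-D_tK_t^{-1}S+o_P(1).\tag{15}$$
The remainder is bounded in $L^2$, uniformly in $N$ and $t$. It therefore tends to zero in $L^1$ for each $t$.

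**Step 4: the flow.** The velocity of coordinate $x_{ji}$ is
$$-\tfrac12\partial_{ji}\log\tilde p_t(x)=\frac{\omega_j}2\sin(\omega_jx_{ji})\;\mathbb E\Big[\frac{\eta_j}{1+\eta_j\cos\omega_jx_{ji}}\,\Big|\,X_t=x\Big].$$
Since $\frac2N\sum_i\sin^2\omega_jx_{ji}=2-Q_j$, the derivative of $S_j$ along the flow is
$$\frac{dS_j}{dt}=\frac{\lambda_j}2\Big(S_j-(2-Q_j)\,\mathbb E[\xi_j\mid X_t=x]\Big)+O(N^{-1/3}).$$
The flow has the same marginals as $X_t$. Hence (15) and $\|Q_j-1\|\le N^{-1/2}$ give
$$\frac{dS}{dt}=\tfrac12D_t'K_t^{-1}S+r_N(t),\qquad\int_0^T\mathbb E|r_N(t)|\,dt\to0\quad(N\to\infty),$$
where the limit uses dominated convergence.

Put $J_t=K_t^{-1}-V^\top\Sigma(t)^{-1}V$. Multiplying by $V$ gives
$$\frac{dZ}{dt}=\tfrac12\Sigma'\Sigma^{-1}Z+\tfrac12VD_t'J_tS+Vr_N(t).\tag{16}$$
Because $VK_tV^\top=\Sigma(t)$, we have $J_tK_tJ_t=J_t$. By (14),
$$\mathbb E|J_tS|^2\le\operatorname{tr}J_t\le\operatorname{tr}K_t^{-1}\le m.$$
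In an orthonormal basis adapted to $(\ker V)^\perp\oplus\ker V$, write $D_t$ in blocks $D_{ab}$. Then
$$K_t=\begin{pmatrix}D_{11}&D_{12}\\D_{21}&D_{22}+\beta I\end{pmatrix},\qquad V^\top\Sigma(t)^{-1}V=\begin{pmatrix}D_{11}^{-1}&0\\0&0\end{pmatrix}.$$
Block inversion shows that $J_t\to0$ as $\beta\to\infty$.

Variation of constants in (16) now gives
$$\limsup_{N\to\infty}\mathbb E\big|Z(\hat X_T,0)-F(T)^{-1}Z(X_T,T)\big|\le C_\Sigma\int_0^T\sqrt{\operatorname{tr}J_t}\,dt,$$
where $C_\Sigma$ does not depend on $\beta$. The right side tends to zero as $\beta\to\infty$. This proves (R2) on the torus.

**Step 5: from the torus to Euclidean space.** Fix $\beta$ and $N$, and regard $\tilde p_t$ and $Z$ as periodic functions on $\mathbb R^{mN}$. Let $\mu^\sigma$ have density proportional to $e^{-|x|^2/(2\sigma^2)}\tilde p_0(x)$. This density is smooth and positive, and it has Gaussian tails. As $\sigma\to\infty$, the wrapped Gaussian density tends uniformly to a constant. The law of $X_0$ modulo the periods therefore converges to $\tilde p_0$ in total variation, which transfers (R1).

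Put $\kappa=\sigma^2/(\sigma^2+t)$. Completing the square shows that the noisy density is proportional to
$$e^{-|x|^2/(2(\sigma^2+t))}\,\tilde p_{\kappa t}(\kappa x).$$
The velocity of the flow is therefore
$$\frac x{2(\sigma^2+t)}-\frac\kappa2(\nabla\log\tilde p_{\kappa t})(\kappa x).$$
The field $\nabla\log\tilde p_t(x)$ is bounded and Lipschitz in $(x,t)$ for $t\in[0,T]$. On $|x|\le2\sigma^{3/2}$, the velocity thus differs from the torus velocity by $O(\sigma^{-1/2})$.

With probability tending to one, $|X_T|\le\sigma^{3/2}$. The trajectory then moves a bounded distance and stays in the larger ball. By Grönwall's inequality, its endpoint is within $O(\sigma^{-1/2})$ of the endpoint of the periodic flow started at $X_T$. Since $Z$ is periodic and Lipschitz, (R2) transfers as well. ∎
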